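\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gam}{\mathsf{Gamma}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eop}{\hfill\rule{2mm}{2mm}}

\title{A scaling proof for gamma sample means\\ under the variable-threshold stopping rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flood records are often analysed because their latest value was exceptionally large, and this can bias estimates of risk. Barlow, Sherlock and Tawn found a case with no bias. For independent gamma observations with a common rate and a common known shape, stopped at the first exceedance of the estimated return-level after a historical sample, the sample mean has its fixed-sample distribution given the sample size. We prove this theorem in full by rescaling one integral, a classical device from the theory of polar coordinates. The proof needs no induction, ratio variables, integral transforms or independence theorem, and it applies to any stopping rule for these data that is unaffected by the unit of measurement.
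\end{abstract}

Keywords: Gamma distribution, return-levels, scale invariance, stopping rules

\section{Introduction}\label{sec:intro}

Flood defences are designed from estimates of high quantiles of river flow, known as return-levels. These estimates tend to be revised just after a severe flood, so the length of the record depends on the values in it. \citet{BST} modelled this by stopping the record when an observation first exceeds a threshold, which is either fixed or equal to the current estimate of a return-level. Such timing effects have since been studied for extreme rainfall \citep{BD} and in climate event attribution \citep{MD}.

For exponential data a fixed threshold biases the usual return-level estimator upwards. In contrast, Theorem~1 of \citet{BST} shows that for gamma data with known shape the variable threshold leaves the distribution of the sample mean unchanged, given the sample size. Their proof rewrites the stopping rule in terms of the ratio of each observation to the running total. It then shows that these ratios and the final total are mutually independent, by an induction with one Jacobian calculation for the base case and another for the inductive step. The aim of this paper is to give a simpler proof.

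We know of no other published proof of the theorem, but it can be deduced from a classical fact: the mean of a gamma sample is independent of every scale-invariant statistic \citep{Pitman,Laha}. Quoting this fact only moves the work elsewhere. Its usual proofs rely on a change of variables to the total and the Dirichlet proportions \citep[Chapter~49]{KBJ}, on the uniqueness theorem for Laplace transforms or characteristic functions, or on completeness and the theorem of \citet{Basu}.

We instead calculate the conditional distribution directly. The samples that stop at a given time form a cone, and once the exponential factor is cancelled from the density, the mass of the part of this cone with mean at most $t$ is a constant times a power of $t$. The idea of rescaling a truncated cone is not ours. It is the standard way to derive integration in polar coordinates \citep[\S2.7]{Folland}, and \citet{EM} develop polar decompositions for general homogeneous measures. When the cone is the whole positive orthant, the resulting formula is the extension of Dirichlet's integral due to \citet{Liouville}. Our contribution is to observe that this one step proves the stopping theorem, without any of the results just cited.

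In \S\ref{sec:inference} we set up the model and state the theorem and its consequences. In \S\ref{sec:discussion} we compare the proof with the alternatives and describe its limits. The proofs are in Appendix~\ref{app}.

\section{Inference for stopped gamma samples}\label{sec:inference}

\subsection{Introduction}\label{sec:setup}

Write $\Gam(\alpha,\beta)$ for the distribution on $(0,\infty)$ with density proportional to $x^{\alpha-1}e^{-\beta x}$, where $\alpha,\beta>0$. The data are $n_0\ge1$ historical values $X_{-n_0},\dots,X_{-1}$, with mean $\Xbar_0$, followed by $X_1,X_2,\dots$. All are independent $\Gam(\alpha,\beta)$ variables. The running mean is
\begin{equation}\label{eq:mean}
\Xbar_n=\frac{n_0\Xbar_0+X_1+\dots+X_n}{n_0+n},\qquad n\ge1 .
\end{equation}

For $y>1$ the $y$-year return-level is $x_y=q_y/\beta$, where $q_y$ is the $1-1/y$ quantile of $\Gam(\alpha,1)$. When $\alpha$ is known, its maximum likelihood estimator at time $n$ is $q_y\Xbar_n/\alpha$.

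\subsection{Variable-threshold stopping rule}\label{sec:variable}

For a constant $\gamma>0$ let
\begin{equation}\label{eq:rule}
N=\inf\{n\ge1: X_n>\gamma\Xbar_{n-1}\}.
\end{equation}
With $\gamma=q_k/\alpha$, this is the time of the first exceedance of the estimated $k$-year return-level.

\begin{theorem}[Barlow, Sherlock and Tawn]\label{thm}
For the gamma observations of \S\ref{sec:setup}, the rule \eqref{eq:rule} and every $n\ge1$,
\[
\Xbar_N\mid N=n\quad\overset{d}{=}\quad\Xbar_n\sim\Gam\big(\alpha(n+n_0),\,\beta(n+n_0)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The theorem yields the unbiasedness result of \citet{BST}, for which one also needs to check that sampling does stop; see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, $N$ is almost surely finite and $\EE[\Xbar_N]=\alpha/\beta$. Hence, for known $\alpha$, the estimator $q_y\Xbar_N/\alpha$ is unbiased for $x_y$ for every $y>1$.
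\end{corollary}

\subsection{Other scale-invariant stopping rules}\label{sec:other}

Call a Borel set $C\subseteq(0,\infty)^m$ a \emph{cone} if $tC=C$ for all $t>0$. The proof of Theorem~\ref{thm} uses \eqref{eq:rule} only to show that $\{N=n\}$ has positive probability and is the event that the first $n_0+n$ observations lie in a cone. So, for the same data, the theorem holds for any rule whose decisions are unchanged when all observations are multiplied by a positive constant, at each $n$ with $\PP(N=n)>0$.

One such rule stops at the second exceedance of the estimated return-level, a situation which arises in the river Lune study of \citet{BST}. Another stops at the first value larger than all its predecessors.

\section{Discussion}\label{sec:discussion}

The proof has one calculation, equation \eqref{eq:scale}, and its only change of variables is multiplication by a constant. The original argument finds the joint distribution of $n$ ratios and a total, which is more than the theorem requires. Here the stopping rule is used as it stands, and no normalising constant is evaluated. Even the fact that the mean of a fixed gamma sample is gamma distributed is obtained from the calculation rather than assumed.

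Of the classical routes in \S\ref{sec:intro}, the closest to ours is the one by transforms. It also rescales an integral over a cone, but it produces the Laplace transform of the conditional distribution, so a uniqueness theorem is needed to finish. The route through Basu's theorem rests on the same uniqueness theorem, which is how completeness is established. Cancelling the exponential factor and truncating the cone produces a distribution function instead, from which the density can be read off.

The argument also shows where the two threshold rules differ. The samples that first exceed a fixed level at time $n$ do not form a cone, so the substitution in \eqref{eq:scale} changes the stopping region. The form of the gamma density is used too, as it is a homogeneous function times a function of the mean. We make no claim about return-level estimators with an estimated shape parameter, or about the three-parameter generalised extreme value model.

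\section*{Appendix}
\appendix

\section{Proofs for \S\ref{sec:inference}}\label{app}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

Put $m=n+n_0$. The vector $\bX$ of the $m$ observations up to time $n$ has density $w(\bx)e^{-m\beta\bar x}$ on $(0,\infty)^m$, where $\bar x$ is the mean of the coordinates and $w(\bx)$ is a positive constant times $\prod_i x_i^{\alpha-1}$.

The event $\{N=n\}$ is given by $X_i\le\gamma\Xbar_{i-1}$ for $1\le i<n$ and $X_n>\gamma\Xbar_{n-1}$. These inequalities are homogeneous, so the event is $\{\bX\in C\}$ for a cone $C$. It has positive probability, since choosing the coordinates in turn to make every inequality strict gives an interior point of $C$.

For $t>0$ substitute $\bx=t\bz$. This preserves $C$ and gives $w(\bx)\ud\bx=t^{m\alpha}w(\bz)\ud\bz$, so
\begin{equation}\label{eq:scale}
\int_{(0,t]}e^{m\beta u}\,\PP(\bX\in C,\ \Xbar_n\in\mathrm{d}u)
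=\int_{C\cap\{\bar x\le t\}}w(\bx)\ud\bx
=c\,t^{m\alpha},
\end{equation}
where $c\le e^{m\beta}$ is the value at $t=1$. A measure on $(0,\infty)$ that is finite on the intervals $(0,t]$ is determined by its values on them. Hence
\[
\PP(\bX\in C,\ \Xbar_n\in\mathrm{d}u)=c\,m\alpha\,u^{m\alpha-1}e^{-m\beta u}\ud u .
\]
Dividing by $\PP(\bX\in C)$ shows that, given $N=n$, the mean $\Xbar_N=\Xbar_n$ is $\Gam(m\alpha,m\beta)$. The same calculation with the cone $C=(0,\infty)^m$ shows that this is also the unconditional distribution of $\Xbar_n$. \eop

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

By the strong law of large numbers the thresholds $\gamma\Xbar_{n-1}$ almost surely form a bounded sequence. The $X_n$ are independent and identically distributed with support unbounded above, so $\sup_n X_n=\infty$ almost surely. Thus $\PP(N<\infty)=1$, and Theorem~\ref{thm} gives
\[
\EE[\Xbar_N]=\sum_{n\ge1}\PP(N=n)\,\frac{\alpha(n+n_0)}{\beta(n+n_0)}=\frac{\alpha}{\beta}.
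\]
Multiplying by $q_y/\alpha$ gives the statement for return-levels. \eop

\end{document}
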